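# Online Decision-Making with Adapted Covariates: A Three-Halves Law for Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bounds of Bastani and Bayati (2020) for linear contextual bandits are quadratic in the number $s_0$ of relevant covariates, while the known lower bound on the coefficient of $\log T$ is linear. Their tail inequalities allow covariates that depend on past outcomes. We determine how far the regret bounds can be improved when the arriving users have the same freedom. In our model, the law of each user may depend on the true parameters and on the past. Boundedness, a margin condition without ties, arm optimality and compatibility hold conditionally on the past, with fixed constants. We construct two-armed instances on which every policy has regret $\Omega(s_0^{3/2}\log T)$ once $T$ exceeds a constant times $s_0^5$, although on average only $O(s_0^{3/4}\sqrt T)$ users depart from an i.i.d. stream. We then give an efficient policy that, knowing $T$, $s_0$ and the constants, has regret $O\big(s_0^{3/2}\log T+s_0^3\log(2s_0)\log(2d)\big)$ in dimension $d$. The optimal coefficient of $\log T$ is therefore of order $s_0^{3/2}$. The OLS Bandit does not attain it: in this model its coefficient can be at least of order $d^2$.

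*Key words:* contextual bandits, minimax lower bounds, adapted covariates, margin condition, LASSO

## 1. Introduction

The users of a decision system need not be independent of its history. A physician who has followed the outcomes of a trial may refer the patients on whom she suspects its model is wrong. Such referrals may be rare enough that the population looks stable. They can still matter, because a policy that has learned well makes nearly all of its mistakes on the few users close to a decision boundary.

Bastani and Bayati (2020) showed that sparse linear bandits admit regret that is polylogarithmic in the dimension $d$ and the horizon $T$. They state a bound of $O(s_0^2[\log T+\log d]^2)$ for their LASSO Bandit and of $O(d^2\log^{3/2}d\cdot\log T)$ for its low-dimensional counterpart, the OLS Bandit. They also sketch a lower bound of order $s_0\log T$. Their regret theorems assume i.i.d. users, but their main tool does not. It is an $\ell_1$ tail inequality for *adapted* observations, whose covariates may depend on earlier responses. The step from $\ell_1$ error to regret also uses only the conditional law of the next user.

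This raises the question of how much of the gap between $s_0^2$ and $s_0$ can be closed while still allowing adapted users. We show that the answer is $s_0^{3/2}$. In particular, any guarantee with a smaller coefficient of $\log T$ must use more than the conditional form of their assumptions.

An informal calculation explains the exponent. After $t$ rounds, the estimation error has squared Euclidean norm about $s_0/t$. Suppose the environment isolates a component $v$ that carries a fraction $1/J$ of it, and sends borderline users aligned with $\pm v$. The policy sees this direction but not its sign. Its error on these users is $\|v\|_1$, and the margin condition lets them arrive at rate $\|v\|_1$. Regret thus accrues at rate $\|v\|_1^2\approx s_0\|v\|_2^2$. Learning the sign takes $1/\|v\|_2^2\approx Jt/s_0$ rounds, so each such episode costs $s_0$. While $t$ doubles, there is enough uncertainty for $J$ episodes and enough time for $s_0/J$. The best choice is $J=\sqrt{s_0}$.

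### 1.1. Main Contributions

All results concern adapted users under the conditional assumptions of §2.1, whose margin condition excludes ties.

**Lower bound.** Every policy incurs regret $\Omega(s_0^{3/2}\log T)$ on some two-armed instance once $T\gtrsim s_0^5$ (Theorem 1). The instances have well-conditioned covariance matrices, and the fraction of users who are not i.i.d. tends to zero.

**Algorithm.** We match the coefficient of $\log T$ up to a constant factor, for any fixed number of arms and without a minimum signal strength (Theorem 3). The policy re-examines its recent decisions with data collected afterwards, and then takes a perceptron step.

**Least squares.** The OLS Bandit can be forced to a coefficient of at least $(d-1)^2/6$ (Theorem 2). In low dimension, the picture is as follows.

| Users | Policy | Worst-case coefficient of $\log T$ |
|---|---|---|
| i.i.d., under the conditions of Song and Zhou (2022) | optimal | $\Theta(d)$ |
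| adapted (this paper) | optimal | $\Theta(d^{3/2})$ |
| adapted (this paper) | OLS Bandit | $\Omega(d^2)$ |

### 1.2. Related Literature

For i.i.d. users, Goldenshluger and Zeevi (2013) established the $\log T$ rate. Song and Zhou (2022) proved the $\Omega(d\log T)$ lower bound sketched by Bastani and Bayati, and matched it under further conditions on the covariate law. Under their own distributional conditions, Liu and Song (2025) obtained the rate $s_0(\log d+\log T)$ up to a factor $\log s_0$. We follow them in thresholding the LASSO and charging each missed coefficient a horizon-independent cost. To our knowledge, no lower bound with a coefficient of $\log T$ superlinear in $s_0$ was known under margin and eigenvalue conditions.

The closest work is Jin (2026), which studies action sets that depend on the parameter and the history, without margin or eigenvalue conditions. For $K\le d$ arms and $T\ge d^2$, it shows that the minimax regret is $K^{1/4}\sqrt{dT}$ up to logarithms. Our lower bound has the same architecture: a Gaussian prior, blocks whose covariates leak a noisy copy of the estimation error, a hidden label, and a budget on posterior precision. Our corrections also resemble the "repairs" in Jin's exponential-time algorithm. However, the price of adaptivity there comes from the number of arms, and it is at most logarithmic when $K=2$. Ours is polynomial with two arms. It comes from the rarity of borderline users, whose own rewards are too few to reveal the hidden sign.

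Adaptive designs are known to inflate the error of individual linear functionals (Lattimore 2023, Lin et al. 2023). Adversaries who know the true distribution are familiar in adaptive data analysis (Wang et al. 2016, Elder 2016). Our audit estimator is a variant of the online debiasing of Deshpande et al. (2018). We also use Maurey's sampling argument (Pisier 1981) and the perceptron potential (Novikoff 1962).

We formulate the problem in §2 and state the results in §3. The main steps of the lower and upper bounds are in §4 and §5. The appendix contains the remaining proofs.

## 2. Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbb I$ for an indicator, and $\Phi$ for the standard normal distribution function. The vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere. We set $\operatorname{sign}(0)=1$.

An instance consists of arm parameters $\beta_1,\dots,\beta_K\in\mathbb R^d$, a set $\mathcal X\subseteq\mathbb R^d$, and a mechanism that generates users for all $t\ge1$. The $\sigma$-field $\mathcal F_t$ contains the history up to time $t$, and may also contain private variables of the environment.

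At time $t$, a user $X_t\in\mathcal X$ is drawn from a conditional law $\mathcal P_t$ given $\mathcal F_{t-1}$. The policy chooses $\pi_t\in[K]$ using $X_t$, its past observations and independent randomization. It then observes
$$Y_t=X_t^\top\beta_{\pi_t}+\varepsilon_t,$$
where $\varepsilon_t$ is $\sigma$-subgaussian given $(\mathcal F_{t-1},X_t,\pi_t)$. The mechanism is unknown to the policy and may depend on the arm parameters. The regret is
$$R_T=\sum_{t=1}^T\mathbb E\Big[\max_jX_t^\top\beta_j-X_t^\top\beta_{\pi_t}\Big].$$

### 2.1. Assumptions

The following hold almost surely for every $t$. They are conditional versions of the assumptions of Bastani and Bayati, with covariates rescaled to $[-1,1]$.

**Assumption 1 (Parameter set).** $\mathcal X\subseteq[-1,1]^d$, and $\|\beta_i\|_1\le b$ and $\|\beta_i\|_0\le s_0$ for all $i$.

**Assumption 2 (Margin condition).** $\mathcal P_t\big(|X^\top(\beta_i-\beta_j)|\le\kappa\big)\le C_0\kappa$ for all $i\ne j$ and $\kappa>0$.

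**Assumption 3 (Arm optimality).** The arms are partitioned into $\mathcal K_{opt}$ and $\mathcal K_{sub}$. If $i\in\mathcal K_{sub}$, then $x^\top\beta_i<\max_{j\ne i}x^\top\beta_j-h$ throughout $\mathcal X$. If $i\in\mathcal K_{opt}$, then $\mathcal P_t(U_i)\ge p_*$, where
$$U_i=\Big\{x\in\mathcal X:\ x^\top\beta_i>\max_{j\ne i}x^\top\beta_j+h\Big\}.$$

**Assumption 4 (Compatibility condition).** For $i\in\mathcal K_{opt}$, let $S=\operatorname{supp}(\beta_i)$ and $\Sigma_{i,t}=\mathbb E_{\mathcal P_t}[XX^\top\mid X\in U_i]$. Then $|S|\,v^\top\Sigma_{i,t}v\ge\phi_0^2\|v_S\|_1^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.

In low dimension we use a stronger condition, which implies Assumption 4.

**Assumption 4′ (Positive-definiteness).** $\Sigma_{i,t}\succeq\phi_0^2I$ for $i\in\mathcal K_{opt}$.

**Remark 1.** Bastani and Bayati allow point masses on a decision boundary. Assumption 2 excludes them, as in Song and Zhou (2022). This strengthens our lower bounds and restricts our upper bound.

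We call an instance *standard* if it satisfies Assumptions 1–3 and 4′ with
$$K=2,\quad\sigma=1,\quad b=C_0=2,\quad h=p_*=\tfrac14,\quad\phi_0=\tfrac13 .$$
The letter $C$ denotes constants that depend only on $(K,\sigma,b,C_0,h,p_*,\phi_0)$ and may change between occurrences.

Let $\Delta(x)$ be the difference between the two largest values of $x^\top\beta_i$, and let $\bar C=\max\{1,K^2C_0\}$. A union bound gives
$$\mathcal P_t\big(\Delta(X)\le\kappa\big)\le\bar C\kappa.\tag{1}$$

## 3. Main Results and Algorithm

### 3.1. Lower Bounds

**Theorem 1.** *There are absolute constants $c>0$ and $A\in\mathbb Z^+$ with the following property. Let $d\ge s_0\ge2$, $t_0\ge As_0^4$ and $T\ge At_0$. For every policy there is a standard instance on which*
$$R_T-R_{t_0}\ \ge\ c\,s_0^{3/2}\log(T/t_0).$$
*In particular, if $T\ge A^2s_0^5$, then $R_T\ge(c/5)s_0^{3/2}\log T$ on some standard instance. The users are obtained from an i.i.d. sequence with a known law by altering user $t$ with conditional probability at most $s_0^{3/4}/\sqrt t$.*

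The OLS Bandit with parameters $(q,h)$ forces arm $i$ at the times $(2^n-1)Kq+j$, where $n\ge0$ and $q(i-1)<j\le qi$. At other times, it keeps the arms whose least-squares prediction from the forced samples is within $h/2$ of the largest. Among these, it plays the arm with the largest least-squares prediction from all samples. Singular designs may be handled by any convention.

**Theorem 2.** *For every $d\ge2$ and $q\ge1$, there is a standard instance with $s_0=d$ on which the OLS Bandit with parameters $(q,1/4)$ satisfies $\liminf_{T\to\infty}R_T/\log T\ge(d-1)^2/6$.*

### 3.2. Description of Algorithm

The policy knows $T$, $s_0$ and the constants of §2.1. Set
$$L=\log(2d+1),\qquad \nu^2=4\sigma^2+4b^2+1,\qquad\psi=\min\{1,p_*\phi_0^2/K\},$$
$$J=\lceil\sqrt{s_0}\rceil,\qquad\eta=\frac1{600\bar C^2s_0}.$$
Let $n_0$ be the least multiple of $J$ exceeding $A_0(s_0^2L+s_0\log T)$, where $A_0$ is a sufficiently large constant of type $C$. Time is divided into epochs $k=0,1,\dots$ of length $2^kn_0$.

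The *data of arm $i$* on a window of time are the rows $Z_t=X_t\mathbb I(\pi_t=i)$ and the responses $Y_t\mathbb I(\pi_t=i)$. Rounds in which the arm is not played count as zero rows, so sample sizes are deterministic. For a generic sample $(Z_t,Y_t)_{t\le n}$, the LASSO estimator minimizes
$$\frac1n\sum_{t}(Y_t-Z_t^\top\beta')^2+\lambda\|\beta'\|_1 .$$

**Audit estimator.** Take a sample $(Z_t,Y_t)_{t\le\ell}$, an index set $I$ and a target $x\in[-1,1]^d$. Put
$$\zeta=\frac{64s_0}{\psi\ell},\qquad\Psi(u)=\zeta\log\sum_{j\in I}2\cosh(u_j/\zeta).$$
Starting from $u_0=x_I$, define
$$a_t=\zeta\,\nabla\Psi(u_{t-1})^\top Z_t,\qquad u_t=u_{t-1}-a_t(Z_t)_I,\qquad\hat y(x)=\sum_{t=1}^\ell a_tY_t.\tag{2}$$
If $I$ is empty, set $\hat y(x)=0$.

To turn audits into a vector, let $N$ be the least power of two with $N\ge s_0$, and suppose $|I|\le s_0$. Label $|I|$ columns of an $N\times N$ Hadamard matrix by $I$. Let $x^{(1)},\dots,x^{(N)}\in\mathbb R^d$ be its rows on these columns, extended by zeros. The *audit vector* is
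$$\frac1N\sum_{a=1}^N x^{(a)}\hat y(x^{(a)}).$$

**Algorithm: Audited LASSO Bandit**

*Epoch 0.* Play uniformly at random. At the end of the epoch:

1. Fit each arm by least squares subject to $\|\beta'\|_1\le b$. Retain the arms whose fitted value is strictly largest in at least $p_*n_0/2$ rounds. If none qualifies, retain all arms.
2. For each retained arm, compute the LASSO estimate $\beta_i^0$ with $\lambda_0=\psi\min\{h,1\}/(800s_0)$. Let $\hat{\mathcal K}(x)$ consist of the retained arms for which $x^\top\beta_i^0$ is within $h/2$ of the largest such value.

*Epochs 1 and 2.* Play any arm in $\hat{\mathcal K}(X_t)$.

*Epoch $k\ge3$, of length $n$.* Let $\lambda=32\nu\sqrt{L/n}$ and $\chi=100s_0\lambda/\psi$.

3. For each retained arm, compute the LASSO estimate $\hat\beta_i$ from epoch $k-2$. Let $I_i=\{j:|\hat\beta_{ij}|>\chi\}$, or $I_i=\emptyset$ if this set has more than $s_0$ elements. The *shortlist* $\mathcal S(x)$ consists of the arms in $\hat{\mathcal K}(x)$ for which $x^\top\hat\beta_i$ is within $2\chi$ of its maximum over $\hat{\mathcal K}(x)$.
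4. Let $w_i^{(1)}=w_i^{(2)}$ be the audit vector of arm $i$ from epoch $k-1$, with index set $I_i$.
5. Split the epoch into $J$ blocks of length $\ell=n/J$. In block $j$, play $\pi_t\in\arg\max_{i\in\mathcal S(X_t)}X_t^\top w_i^{(j)}$.
6. When block $j+1$ ends, audit every user $X_t$ of block $j$ with the data of block $j+1$ and the index sets $I_i$. Let $\tilde\pi_t\in\arg\max_{i\in\mathcal S(X_t)}\hat y_i(X_t)$, and set $w^{(j+2)}=w^{(j)}+\eta g^{(j)}$, where
$$g_i^{(j)}=\frac1\ell\sum_{t\in\text{block }j}\big[\mathbb I(\tilde\pi_t=i)-\mathbb I(\pi_t=i)\big](X_t)_{I_i}.$$

The *low-dimensional variant*, for $s_0=d$, takes $I_i=[d]$. Both versions use only convex programs and polynomially many elementary operations.

### 3.3. Regret of the Audited LASSO Bandit

**Theorem 3.** *Let $T\ge2$.*

*(a) Under Assumptions 1–4,*
$$R_T\le C\big[s_0^{3/2}\log T+s_0^3\log(2s_0)\log(2d)\big].$$

*(b) Suppose that $s_0=d$ and that Assumptions 1–3 and 4′ hold. The low-dimensional variant satisfies $R_T\le C[d^{3/2}\log T+d^2\log(2d)]$. For $7n_0\le t_0\le T$, it also satisfies*
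$$R_T-R_{t_0}\le Cd^{3/2}\big[1+\log(T/t_0)\big].$$

Theorems 1 and 3 together give the following.

**Corollary 1.** *Let $R_T^*$ be the minimax regret over standard instances with $d\ge s_0\ge2$. There are absolute constants $c_1,c_2>0$ such that*
$$c_1s_0^{3/2}\le\liminf_{T\to\infty}\frac{R_T^*}{\log T}\le\limsup_{T\to\infty}\frac{R_T^*}{\log T}\le c_2s_0^{3/2}.$$
*If $s_0=d$, the minimax value of $R_T-R_{t_0}$ is of order $d^{3/2}\log(T/t_0)$ whenever $t_0\ge C(d^4+d\log T)$ and $T\ge At_0$.*

## 4. Key Steps of the Lower Bound

### 4.1. The Construction

Let $m=s_0-1$ and $\mathcal X=[-1,1]^d$. For $\theta\in\mathbb R^m$, take $\beta_1=(1,\theta,0)$ and $\beta_2=0$. The base stream $(V_t,\bar Z_t,Z_t')$ is i.i.d. uniform on $[-1,1]\times\{\pm1\}^m\times\{\pm1\}^{d-s_0}$. The user will be $X_t=(V_t,Z_t,Z'_t)$, where $Z_t=\bar Z_t$ unless the user is altered.

Time is divided into phases $r=1,2,\dots$ of length $n_r$. Define
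$$\tau_1=Am^4,\qquad n_r=\lceil\tau_r/\sqrt m\rceil,\qquad\tau_{r+1}=\tau_r+4n_r,$$
$$\omega_r^2=\frac{n_r}{\tau_r(\tau_r+n_r)},\qquad\kappa_r=\frac{m\omega_r}{16}.$$
Phase $r$ ends at time $(\tau_{r+1}-\tau_1)/4$. Since $\tau_r/\sqrt m\le n_r\le2\tau_r/\sqrt m$,
$$\tau_{r+1}\le\Big(1+\frac8{\sqrt m}\Big)\tau_r,\qquad\frac1{3m}\le n_r\omega_r^2\le\frac4m,\qquad\kappa_r\le\frac{m^{3/4}}{8\sqrt{\tau_r}}\le\frac1{8m}.\tag{3}$$

The environment uses independent standard Gaussian vectors $\xi_r,\xi_r'\in\mathbb R^m$ and $\xi_r''\in\mathbb R^{n_r}$, and independent uniform signs $\alpha_r$. Let $\mu_1=0$ and
$$G_r=\theta+\frac{\xi_r}{\sqrt{n_r}},\qquad H_r=\theta+\frac{\xi'_r}{\sqrt{3n_r}},\qquad\mu_{r+1}=\frac{\tau_r\mu_r+n_rG_r+3n_rH_r}{\tau_{r+1}}.$$
The signal $G_r$ will leak through the users of phase $r$. The signal $H_r$ will contain everything that the rewards of the phase reveal.

**Users.** Put
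$$v_r=\alpha_r\frac{n_r}{\tau_r+n_r}(G_r-\mu_r),\qquad z_r=\operatorname{sign}(v_r).$$
A user in phase $r$ is *altered*, by setting $Z_t=z_r$, when
$$|V_t+z_r^\top\mu_r|\le\kappa_r\quad\text{and}\quad|V_t|<\tfrac12.$$

**Noise.** Let $\mathbf Z_r$ be the $n_r\times m$ matrix with rows $Z_t$ from phase $r$. Call the phase *regular* if $\mathbf Z_r^\top\mathbf Z_r\preceq3n_rI$. In a regular phase, the noise vector of arm 1 is
$$\frac{\mathbf Z_r\xi_r'}{\sqrt{3n_r}}+\Big(I-\frac{\mathbf Z_r\mathbf Z_r^\top}{3n_r}\Big)^{1/2}\xi_r''.\tag{4}$$
Otherwise it is $\xi_r''$. Arm 2 has separate i.i.d. standard normal noise. Formula (4) is only a coupling: the resulting noise is white and independent of the users of the phase.

**Lemma 1.** *If $\|\theta\|_1\le1/8$, the construction is a standard instance. User $t$ is altered with conditional probability at most $s_0^{3/4}/\sqrt t$.*

### 4.2. The Regret of One Phase

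**Lemma 2.** *Let $A$ be a sufficiently large absolute constant, and draw $\theta\sim\mathcal N(0,I/\tau_1)$. There is an absolute $c_0>0$ such that, for every policy and every $r$,*
$$\mathbb E\big[(\text{regret in phase }r)\cdot\mathbb I(\|\theta\|_1\le1/8)\big]\ge c_0m.$$

The proof reduces each decision on an altered user to a test of the sign $\alpha_r$ from one Gaussian observation with bounded signal-to-noise ratio. Both lemmas are proved in Appendix EC.1.

### 4.3. Proof of Theorem 1

Take $A$ as in Lemma 2, with $A\ge(12e^8)^2$. Let $r_0$ be the first phase that lies entirely after time $t_0$. Then $\tau_{r_0-1}<4t_0+\tau_1\le5t_0$, so $\tau_{r_0}\le45t_0$.

By (3), the $R$ consecutive phases starting with $r_0$ end by time $12t_0e^{8R/\sqrt m}$. The number of complete phases in $(t_0,T]$ is therefore at least
$$\Big\lfloor\frac{\sqrt m}8\log\frac T{12t_0}\Big\rfloor\ge\frac{\sqrt m}{16}\log\frac T{t_0}.$$
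Summing Lemma 2 over these phases shows that some $\theta$ with $\|\theta\|_1\le1/8$ has
$$R_T-R_{t_0}\ge\frac{c_0}{16}\,m^{3/2}\log\frac T{t_0}.$$
This instance is standard by Lemma 1, and $m\ge s_0/2$. For the second claim, take $t_0=As_0^4$, which is at most $T^{4/5}$. ∎

## 5. Key Steps of the Analysis of the Algorithm

### 5.1. A LASSO Tail Inequality

An *adapted sample* is a sequence $Y_t=Z_t^\top\beta+\varepsilon_t$ adapted to a filtration $(\mathcal H_t)$. We require that $\|Z_t\|_\infty\le1$, that $\|\beta\|_1\le b$, and that $\varepsilon_t$ is $\sigma$-subgaussian given $(\mathcal H_{t-1},Z_t)$. Write $\mathbb E_{t-1}$ for expectation given $\mathcal H_{t-1}$, and let $S=\operatorname{supp}(\beta)$, with $|S|\le s_0$. The design condition is
$$\mathbb E_{t-1}(Z_t^\top v)^2\ge\psi\|v_S\|_1^2/s_0\quad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1.\tag{5}$$
By Assumptions 3 and 4, the data of an arm $i\in\mathcal K_{opt}$ satisfy (5) if that arm is played with probability at least $1/K$ whenever $X_t\in U_i$.

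**Proposition 1.** *Consider an adapted sample of size $n$ that satisfies (5). If $\lambda\ge16\nu\sqrt{L/n}$ and $100s_0\lambda/\psi\le B\le1$, then the LASSO estimator satisfies*
$$\Pr\big[\|\hat\beta-\beta\|_1>B\big]\le\exp\big[L-n\lambda B/(8\nu^2)\big].$$

### 5.2. The Forced Samples

Let $\mathcal A$ be the event that the retained arms are exactly $\mathcal K_{opt}$ and that $\|\beta_i^0-\beta_i\|_1\le h/8$ for each of them.

**Proposition 2.** *We have $\Pr[\mathcal A]\ge1-3/T$. On $\mathcal A$, the set $\hat{\mathcal K}(x)$ contains every best arm for $x\in\mathcal X$, and $\hat{\mathcal K}(x)=\{i\}$ for $x\in U_i$.*

On $\mathcal A$, condition (5) therefore holds for every retained arm in all later epochs. Both propositions are proved in Appendix EC.2.

### 5.3. Accuracy of the Audits

An audit is accurate in any direction that is fixed before its data arrive, even when the design is adapted. This is why step 6 uses the *next* block.

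**Proposition 3.** *Consider an adapted sample of size $\ell$, with $\zeta\log^2(4s_0)\le1$. Let $x\in[-1,1]^d$ and $I$ be $\mathcal H_0$-measurable, with $|I|\le s_0$. Suppose that $\mathbb E_{t-1}(Z_t^\top v)^2\ge\psi\|v\|_1^2/s_0$ for all $t$ and all $v$ supported on $I$. Then, with $\rho=\|\beta_{I^c}\|_1$,*
$$\mathbb E\big[(\hat y(x)-x^\top\beta)^4\mid\mathcal H_0\big]\le C\big(s_0/\ell+s_0\rho^2\big)^2.$$
*The audit vector $w$ satisfies $\mathbb E[\|w-\beta_I\|_2^2\mid\mathcal H_0]\le C(s_0/\ell+s_0\rho^2)$.*

The proof is in Appendix EC.3. The hypothesis on the design follows from (5) when $I\subseteq S$. In the low-dimensional variant, it follows from Assumption 4′. Every window that the algorithm audits has $\ell\ge A_0s_0^{3/2}$, so the hypothesis on $\zeta$ holds when $A_0$ is large.

### 5.4. The Regret of One Epoch

The quantity $M=n\chi^2$ is the same in every epoch, and $M\le Cs_0^2L$.

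**Proposition 4.** *On $\mathcal A$, the expected regret of an epoch $k\ge3$ of length $n$, given $\mathcal F_{n_0}$, is at most*
$$Cs_0^{3/2}+C\sum_{i,j}\min\big\{M,\ s_0^{5/2}n\beta_{ij}^2\big\}\,\mathbb I\big(n\beta_{ij}^2\le4M\big).\tag{6}$$
*For the low-dimensional variant under Assumption 4′, the sum may be omitted.*

The proof, in Appendix EC.4, mirrors the lower bound. The perceptron's initial error costs $s_0^2/J$, and the errors of the audits cost $Js_0$.

**Remark 2.** The same proof shows that playing *any* shortlisted arm costs $O(M)$ per epoch, and hence $O(s_0^2L\log T)$ in total. So a quadratic guarantee of the Bastani–Bayati type does hold for adapted users. Steps 4–6 are what lower the exponent.

### 5.5. Proof of Theorem 3

Each round costs at most $2b$. Epochs 0–2 thus cost at most $14bn_0\le C(s_0^2L+s_0\log T)$, and the failure of $\mathcal A$ costs at most $6b$. At most $3+\log_2(T/t_0)$ epochs meet an interval $(t_0,T]$ with $t_0\ge7n_0$. Part (b) now follows from Proposition 4.

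For part (a), fix one of the at most $Ks_0$ nonzero coefficients $\beta_{ij}$, and sum its term in (6) as $n$ doubles. Epochs with $s_0^{5/2}n\beta_{ij}^2\le M$ contribute a geometric series of total at most $2M$. At most $3+\frac52\log_2s_0$ other epochs have $n\beta_{ij}^2\le4M$, and each contributes at most $M$. The sums in (6) therefore total at most $Cs_0M\log(2s_0)$. ∎

## 6. Conclusions

When the assumptions of the LASSO Bandit are imposed conditionally on the past, with ties excluded, the optimal coefficient of $\log T$ is of order $s_0^{3/2}$. A vanishing fraction of informed, borderline users rules out the linear rate. A policy that learns from the directions of those users improves on the quadratic one.

**Limitations and future directions.** Our lower bounds do not apply to exactly i.i.d. users. We do not claim that the additive terms in Theorem 3 are optimal. In the sparse case, our bounds on total regret match only when $\log T\gtrsim s_0^{3/2}\log(2s_0)\log(2d)$. In low dimension, Corollary 1 gives a match at polynomial horizons after an initial period. We have not tracked the dependence on $K$ or on the regularity constants, which the policy must know. We also do not know whether point masses on the decision boundary change the rate.

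# Appendix

We use the Azuma–Hoeffding inequality in the following form. An average of $n$ adapted $[0,1]$-valued variables exceeds the average of their conditional means by $y$ with probability at most $e^{-2ny^2}$. The same bound holds for the lower tail.

## EC.1. Proofs for the Lower Bound

*Proof of Lemma 1.* Fix $\theta$. Let $\mathcal F_t$ be generated by:

- the users, noises and actions up to time $t$;
- $(G_r,\alpha_r)$ for the phases that begin by time $t+1$;
- $H_r$ for the phases that end by time $t$.

The users of phase $r$ are determined by the base stream and by $(\mu_r,z_r)$, which is known when the phase begins. Given the past and all of these users, the noise vector of arm 1 is centered Gaussian with identity covariance, whether or not the phase is regular. Its entries are thus i.i.d. and independent of the past and of the users of the phase. So the protocol of §2 is respected, and $\mathcal P_t$ is the base law modified by the alteration rule with $(\mu_r,z_r)$ held fixed.

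Assumption 1 is immediate. The reward gap $X_t^\top\beta_1$ equals either $V_t+\bar Z_t^\top\theta$ or $V_t+z_r^\top\theta$. Each has conditional density at most $1/2$, so Assumption 2 holds with $C_0=2$.

Since $|Z_t^\top\theta|\le1/8$, users with $V_t\ge1/2$ lie in $U_1$, and users with $V_t\le-1/2$ lie in $U_2$. Neither kind is altered. Hence $\mathcal P_t(U_i)\ge1/4$ and
$$\Sigma_{i,t}\succeq\mathbb E_{\mathcal P_t}\big[XX^\top\mathbb I(X\in U_i)\big]\succeq\tfrac14\operatorname{diag}\big(\tfrac7{12},1,\dots,1\big)\succeq\tfrac19I.$$

Finally, a user in phase $r$ is altered with conditional probability at most $\kappa_r$. Such a user has $t\le\tau_{r+1}/4\le9\tau_r/4$, so (3) gives $\kappa_r\le s_0^{3/4}/\sqrt t$. ∎

*Proof of Lemma 2.*

**Step 1: the hidden sign.** Given the signals $G,H$ of earlier phases, $\theta\sim\mathcal N(\mu_r,I/\tau_r)$. After also conditioning on $G_r$, its mean is $\mu_r+\alpha_rv_r$. We can therefore write
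$$\theta=\mu_r+\alpha_rv_r+e_r,\qquad v_r\sim\mathcal N(0,\omega_r^2I),\qquad e_r\sim\mathcal N\big(0,I/(\tau_r+n_r)\big).$$
By the symmetry of the Gaussian law, $v_r$, $e_r$, $\alpha_r$ and the earlier signals are mutually independent.

Let $\mathcal G$ be generated by:

- $v_r$ and $e_r$;
- the variables $G,H,\alpha$ of earlier phases;
- the base stream and all the vectors $\xi''$;
- the noise of arm 2 and the policy's randomization.

Then $\alpha_r$, $\xi_r'$ and $\mathcal G$ are independent. All users up to the end of phase $r$ are $\mathcal G$-measurable.

**Step 2: a good event.** Let $\mathcal E\in\mathcal G$ be the event on which:

- (a) $\|\mu_r\|_1+\|v_r\|_1+\|e_r\|_1\le1/8$;
- (b) $\|v_r\|_1\ge4\kappa_r$, $\ \|v_r\|_2^2\le5m\omega_r^2$, and $|z_r^\top e_r|\le\kappa_r$;
- (c) phases $1,\dots,r$ are regular;
- (d) at least $n_r\kappa_r/2$ users of phase $r$ are altered.

The three vectors in (a) are centered Gaussian with coordinate variances at most $1/\tau_1$. By Markov's inequality, (a) fails with probability at most $24/\sqrt A$.

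The variable $\|v_r\|_1/(m\omega_r)$ has mean $\sqrt{2/\pi}$ and variance at most $1-2/\pi$. By Cantelli's inequality, it is at least $1/4$ with probability at least $0.45$. By Markov's inequality, the second condition in (b) fails with probability at most $0.2$. Given $v_r$, the variable $z_r^\top e_r$ is centered Gaussian with variance $m/(\tau_r+n_r)\le m^2\omega_r^2=(16\kappa_r)^2$. Thus (b) has probability at least
$$\tfrac14\big(2\Phi(1/16)-1\big)\ge\tfrac1{100}.$$

Given the past, the rows of $\mathbf Z_r$ are i.i.d. with second-moment matrix at most $(1+\kappa_rm)I\preceq2I$. The expected squared Frobenius deviation of $\mathbf Z_r^\top\mathbf Z_r$ from its conditional mean is at most $n_rm^2$. Phase $r$ is therefore irregular with probability at most $m^2/n_r$. Moreover,
$$\frac1{\tau_r}-\frac1{\tau_{r+1}}\ge\frac{4n_r}{9\tau_r^2}\ge\frac4{9mn_r}.$$
Summing over all phases shows that (c) fails with probability at most $9m^3/(4\tau_1)\le9/(4A)$.

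On (a), the alteration window lies inside $(-1/2,1/2)$. Given $(\mu_r,v_r,e_r)$, the number of altered users is then binomial with mean $n_r\kappa_r$. By (3),
$$n_r\kappa_r^2\ge m/768,\tag{EC.1}$$
so $n_r\kappa_r\ge\sqrt{A/768}$. By Chebyshev's inequality, the probability that (a) holds and (d) fails is at most $4\sqrt{768/A}$. For large $A$, we conclude that $\Pr[\mathcal E]\ge1/200$.

**Step 3: testing the sign.** On $\mathcal E$ we have $\|\theta\|_1\le1/8$, and an altered user satisfies
$$\alpha_rX_t^\top\beta_1=\|v_r\|_1+\alpha_r\big(V_t+z_r^\top\mu_r+z_r^\top e_r\big)\ge2\kappa_r.$$
The best arm is thus determined by $\alpha_r$, and the other arm loses at least $2\kappa_r$.

By (4), the potential rewards of arm 1 in a regular phase $r$ form the vector
$$(V_t)_t+\mathbf Z_rH_r+\Big(I-\frac{\mathbf Z_r\mathbf Z_r^\top}{3n_r}\Big)^{1/2}\xi''_r.$$
The same formula applies to earlier phases. On $\mathcal E$, every action in phase $r$ is therefore a function of $\mathcal G$ and
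$$H_r=\mu_r+e_r+\alpha_rv_r+\xi_r'/\sqrt{3n_r}.$$
Given $\mathcal G$, this is a test between two equally likely Gaussian means. Its error probability is at least $\Phi(-\sqrt{3n_r}\|v_r\|_2)$. This is at least $\Phi(-8)$, because $3n_r\|v_r\|_2^2\le60$ by (b) and (3).

The expectation in the lemma is thus at least
$$\frac1{200}\cdot\frac{n_r\kappa_r}2\cdot\Phi(-8)\cdot2\kappa_r,$$
and (EC.1) completes the proof. ∎

## EC.2. Proofs for the LASSO and the Forced Samples

For an adapted sample of size $n$, define
$$D(v)=\sum_t\big[(Z_t^\top v)^2-2\varepsilon_tZ_t^\top v\big],\qquad Q(v)=\sum_t\mathbb E_{t-1}(Z_t^\top v)^2.$$
Thus $D(v)$ is the squared loss at $\beta+v$ minus the squared loss at $\beta$.

**Lemma EC.1.** *Let $0<B\le\max\{1,2b\}$ and $u>0$. With probability at least $1-e^{-u}$, every $v$ with $\|v\|_1\le B$ satisfies*
$$D(v)\ge\tfrac14Q(v)-2\nu B\sqrt{nL}-\nu^2(L+u).$$

*Proof.* Fix $v$ and write $y=Z_t^\top v$, so that $y^2\le\nu^2$. Since $\nu^2\ge4\sigma^2$,
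$$\mathbb E_{t-1}e^{-(y^2-2\varepsilon_ty)/\nu^2}\le\mathbb E_{t-1}e^{-y^2/(2\nu^2)}\le1-\frac{\mathbb E_{t-1}y^2}{4\nu^2}.$$
Hence $\exp[(Q(v)/4-D(v))/\nu^2]$ has mean at most one.

Let $k=\lceil B\sqrt{n/L}/\nu\rceil$. Consider all averages of $k$ vectors, each of which is zero or $\pm B$ times a coordinate vector. There are at most $e^{kL}$ such averages. With probability at least $1-e^{-u}$, all of them satisfy $D\ge Q/4-\nu^2(kL+u)$.

Any $v$ with $\|v\|_1\le B$ is the mean of a random average $\tilde v$ of this form with i.i.d. summands. Taking expectations over $\tilde v$ alone gives $\mathbb ED(\tilde v)\le D(v)+nB^2/k$ and $\mathbb EQ(\tilde v)\ge Q(v)$. The choice of $k$ gives the claim. ∎

*Proof of Proposition 1.* Let $u=n\lambda B/(8\nu^2)-L$. We may assume that $u>0$. On the event of Lemma EC.1,
$$D(v)\ge Q(v)/4-n\lambda B/4\quad\text{for }\|v\|_1\le B.$$
Suppose also that $\|\hat\beta-\beta\|_1>B$. By convexity, there is a $v$ with $\|v\|_1=B$ such that the LASSO objective at $\beta+v$ is at most its value at $\beta$. Therefore
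$$\tfrac14Q(v)+n\lambda\big(\|v_{S^c}\|_1-\|v_S\|_1\big)\le n\lambda B/4.$$
If $\|v_{S^c}\|_1>3\|v_S\|_1$, the left side exceeds $n\lambda B/2$, a contradiction. Otherwise $\|v_S\|_1\ge B/4$, and (5) gives $n\psi B^2/(64s_0)\le5n\lambda B/4$. Then $B\le80s_0\lambda/\psi$, again a contradiction. ∎

*Proof of Proposition 2.* Apply Lemma EC.1 to the data of arm $i$ in epoch 0, with $\mathcal H_{t-1}=\sigma(\mathcal F_{t-1},X_t)$, $B=2b$ and $u=\log(KT)$. For this filtration, $Q(v)=K^{-1}\sum_t(X_t^\top v)^2$.

The error $v$ of the constrained least-squares fit has $D(v)\le0$. So with probability at least $1-1/T$, every arm satisfies
$$\sum_{t\le n_0}(X_t^\top v)^2\le C\big(\sqrt{n_0L}+L+\log T\big).$$
For large $A_0$, there are then at most $p_*n_0/4$ rounds in which some fitted value errs by $h/2$ or more. In every other round, no arm of $\mathcal K_{sub}$ has the largest fitted value, and arm $i$ has the strictly largest value whenever $X_t\in U_i$.

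By Azuma–Hoeffding, with probability at least $1-Ke^{-p_*^2n_0/8}\ge1-1/T$, each $U_i$ with $i\in\mathcal K_{opt}$ is visited at least $3p_*n_0/4$ times. On these two events, the retained set is $\mathcal K_{opt}$.

Next apply Proposition 1 to each optimal arm, with $\mathcal H_t=\mathcal F_t$, $\lambda=\lambda_0$ and $B=\min\{h,1\}/8$. The condition on $\lambda_0$ holds because $n_0\ge A_0s_0^2L$. The failure probability is at most $\exp[L-n_0/(Cs_0)]\le1/(KT)$. This proves that $\Pr[\mathcal A]\ge1-3/T$.

A best arm never belongs to $\mathcal K_{sub}$. On $\mathcal A$, estimated reward differences between retained arms err by at most $h/4$. Both claims about $\hat{\mathcal K}$ follow. ∎

## EC.3. Proof for the Audit Estimator

*Proof of Proposition 3.* The case $I=\emptyset$ is immediate. Otherwise, for $u$ supported on $I$, the potential satisfies
$$\|u\|_\infty\le\Psi(u)\le\|u\|_\infty+\zeta\log(2s_0),\qquad\|\nabla\Psi(u)\|_1\le1,\qquad y^\top\nabla^2\Psi(u)\,y\le\|y\|_\infty^2/\zeta.$$
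Taylor's theorem and (2) give $\Psi(u_t)\le\Psi(u_{t-1})-a_t^2/(2\zeta)$. Thus $\Psi(u_t)$ is nonincreasing. Since $\Psi(u_0)\le2$, we always have
$$\sum_{t}a_t^2\le4\zeta.\tag{EC.2}$$

Let $\mathcal B$ be the event that $\Psi(u_\ell)>\zeta\log(4s_0)$. On $\mathcal B$, every iterate has $\sum_{j\in I}2\cosh(u_j/\zeta)>4s_0$. Because $\cosh y-|\sinh y|\le1$, this implies $\|\nabla\Psi(u_{t-1})\|_1\ge1/2$ for all $t$.

Put $\gamma_t=(a_t/\zeta)^2\in[0,1]$. On $\mathcal B$, the design hypothesis gives
$$\tfrac12\sum_t\mathbb E_{t-1}\gamma_t\ge\frac{\ell\psi}{8s_0}=\frac8\zeta,$$
whereas (EC.2) gives $\sum_t\gamma_t\le4/\zeta$. The variable $\exp\sum_t(\frac12\mathbb E_{t-1}\gamma_t-\gamma_t)$ has conditional mean at most one, since $e^{-\gamma}\le1-\gamma/2$ on $[0,1]$. Therefore
$$\Pr[\mathcal B\mid\mathcal H_0]\le e^{-4/\zeta}\le\zeta^2.$$

Now decompose the error:
$$\hat y(x)-x^\top\beta=\sum_ta_t\varepsilon_t-u_\ell^\top\beta_I+\Big(\sum_ta_tZ_t-x\Big)^\top\beta_{I^c}.$$

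- The weight $a_t$ is determined by $(\mathcal H_{t-1},Z_t)$. By (EC.2), the first term is $2\sigma\sqrt\zeta$-subgaussian.
- The second term is at most $b\Psi(u_\ell)\le b\sqrt\zeta+2b\,\mathbb I(\mathcal B)$ in absolute value.
- By Cauchy–Schwarz and (EC.2), the third term is at most $\rho(1+2\sqrt{\ell\zeta})\le C\sqrt{s_0}\,\rho$ in absolute value.

These bounds give the fourth-moment inequality.

For the audit vector, $N^{-1}\sum_ax^{(a)}x^{(a)\top}$ is the projection onto the coordinates in $I$. Hence
$$w-\beta_I=\frac1N\sum_ax^{(a)}\big[\hat y(x^{(a)})-x^{(a)\top}\beta\big].$$
The selected Hadamard columns, divided by $\sqrt N$, are orthonormal. So $\|w-\beta_I\|_2^2$ is at most the average of the $N$ squared audit errors, and the second claim follows. ∎

## EC.4. Bounding the Regret of One Epoch

*Proof of Proposition 4.* We work on $\mathcal A$, conditionally on $\mathcal F_{n_0}$. Arm indices range over $\mathcal K_{opt}$. For large $A_0$ we have $\chi\le1$.

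**Step 1: the shortlist.** Let $E=\max_i\|\hat\beta_i-\beta_i\|_1$. Every shortlisted arm is within $2(\chi+E)$ of the best arm. By (1), the expected regret per round, given $E$, is at most
$$C\min\{1,\chi+E\}^2.\tag{EC.3}$$
Proposition 1, with sample size $n/4$, gives $\Pr[E>z\chi]\le Ke^{-2zs_0L}$ for $1\le z\le1/\chi$. Integrating this tail bound yields
$$\mathbb E\big[\min\{1,E\}^2\,\mathbb I(E>\chi)\big]\le C\chi^2e^{-2s_0L}.$$
The event $E>\chi$ therefore contributes at most $CMe^{-2s_0L}\le C$ to the regret of the epoch.

From now on, condition on the history through epoch $k-2$, and suppose that $E\le\chi$. Then the shortlist contains the best arm, which is almost surely unique. By (EC.3), the epoch costs at most $CM$.

Also $I_i\subseteq\operatorname{supp}(\beta_i)$, and every omitted coefficient is at most $2\chi$ in magnitude. Setting $\rho=\max_i\|(\beta_i)_{I_i^c}\|_1$, we get
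$$\rho^2\le s_0\sum_{i,j}\beta_{ij}^2\,\mathbb I(n\beta_{ij}^2\le4M).\tag{EC.4}$$
In the low-dimensional variant, $I_i=[d]$ and $\rho=0$ instead. In both cases, Proposition 3 applies to all audits used in the epoch. It remains to show that the epoch also costs at most $Cs_0^{3/2}(1+n\rho^2)$.

**Step 2: regret of the audit labels.** Let $r_j$ and $\tilde r_j$ be the average realized regrets of the labels $\pi_t$ and $\tilde\pi_t$ in block $j$. For the last block only, define $\tilde\pi_t$ to be the best arm. This definition is used only in the analysis, and it gives $\tilde r_J=0$.

For $j<J$, condition on the history through block $j$, and fix one of its users $x$. Let $W=\max_i|\hat y_i(x)-x^\top\beta_i|$. By Proposition 3, $\mathbb EW^4\le\Lambda^2$, where $\Lambda=C(s_0/\ell+s_0\rho^2)$.

The audit label loses at most $2W\,\mathbb I(2W\ge\Delta(x))$. Its expected loss is therefore at most $\min\{2\sqrt\Lambda,\,16\Lambda^2/\Delta(x)^3\}$. Averaging over the user with (1) gives
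$$\mathbb E\tilde r_j\le\int_0^{2\sqrt\Lambda}\bar C\,(16\Lambda^2/y)^{1/3}\,dy=6\bar C\Lambda.\tag{EC.5}$$

**Step 3: small regret implies few mistakes.** Let $F(\kappa)$ be the fraction of users in block $j$ with $\Delta(X_t)\le\kappa$. For $l\ge0$, put $\kappa_l=2^l/\sqrt\ell$. By (1) and Azuma–Hoeffding, for $y\ge0$,
$$\Pr\big[F(\kappa_l)>2\bar C\kappa_l+y\big]\le e^{-2\ell y^2}e^{-2\cdot4^l}.$$
Summing over $l$ shows that
$$\Gamma_j=\frac{2\bar C}{\sqrt\ell}+\sup_{l\ge0}\big(F(\kappa_l)-2\bar C\kappa_l\big)_+$$
satisfies $\mathbb E\Gamma_j^2\le C/\ell$.

Any labeling of the block with average regret $r$ is wrong on a fraction at most $F(\kappa_l)+r/\kappa_l$. Choose the least $l$ with $\kappa_l\ge\sqrt r$. The fraction is then at most $5\bar C\sqrt r+\Gamma_j$.

Let $\delta_j$ be the fraction of the block on which $\pi_t\ne\tilde\pi_t$. Applying the preceding bound to both labelings gives
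$$\delta_j^2\le75\bar C^2(r_j+\tilde r_j)+12\Gamma_j^2.\tag{EC.6}$$

**Step 4: the perceptron potential.** Stack the arms into single vectors. Let $\bar\beta=((\beta_i)_{I_i})_i$ and $P_j=\|w^{(j)}-\bar\beta\|_2^2$. The update direction satisfies
$$\langle g^{(j)},w^{(j)}\rangle\le0,\qquad\langle g^{(j)},\bar\beta\rangle\ge r_j-\tilde r_j-2\rho\delta_j,\qquad\|g^{(j)}\|_2^2\le4s_0\delta_j^2.$$
The first inequality holds because $\pi_t$ maximizes the score over a set containing $\tilde\pi_t$. The second holds because truncation to $I_i$ changes each mean reward by at most $\rho$. The third holds because $|I_i|\le s_0$ and $\sum_i\|g_i^{(j)}\|_\infty\le2\delta_j$.

Using $4\eta\rho\delta_j\le\rho^2/s_0+4\eta^2s_0\delta_j^2$, and then (EC.6) and the value of $\eta$, we obtain
$$\begin{aligned}
P_{j+2}&\le P_j-2\eta(r_j-\tilde r_j)+8\eta^2s_0\delta_j^2+\rho^2/s_0\\
&\le P_j-\eta r_j+3\eta\tilde r_j+\eta\Gamma_j^2+\rho^2/s_0.
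\end{aligned}$$
The odd and even blocks telescope separately, so
$$\sum_{j=1}^Jr_j\le\frac{2P_1}\eta+\sum_{j=1}^J\big(3\tilde r_j+\Gamma_j^2+600\bar C^2\rho^2\big).$$

Proposition 3, applied to epoch $k-1$, gives $\mathbb EP_1\le C(s_0/n+s_0\rho^2)$. Multiply the last display by $\ell=n/J$, take expectations, and use (EC.5). The regret of the epoch is at most
$$C\Big[\frac{s_0^2}J+Js_0+\Big(\frac{s_0^2}J+s_0\Big)n\rho^2\Big]\le Cs_0^{3/2}(1+n\rho^2).$$

Taking the minimum with $CM$ bounds the regret by $Cs_0^{3/2}+C\min\{M,s_0^{3/2}n\rho^2\}$. Now (6) follows from (EC.4) and the inequality $\min\{M,\sum_ay_a\}\le\sum_a\min\{M,y_a\}$ for $y_a\ge0$. ∎

## EC.5. Lower Bound for the OLS Bandit

*Proof of Theorem 2.* Let $m=d-1$, $\mathcal X=[-1,1]^d$, $\beta_1=(1,0,\dots,0)$ and $\beta_2=0$. The noise is i.i.d. standard normal. Base users are uniform on $\{\pm1\}^d$.

Just before time $t$, write the difference of the two all-sample estimates as $(\hat a_t,\hat v_t)\in\mathbb R\times\mathbb R^m$. Using an independent coin, replace user $t$ by
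$$\big(\kappa_t,\,-\operatorname{sign}(\hat v_t)\big)\quad\text{with probability}\quad\kappa_t=\min\{1/8,\ m/\sqrt t\}.$$
The absolute reward gap is $\kappa_t$ with probability $\kappa_t$, and is 1 otherwise. Altered users lie outside $U_1\cup U_2$, so $\mathcal P_t(U_i)\ge7/16$ and $\Sigma_{i,t}=I$. The instance is therefore standard.

The sum of $\kappa_t$ over the forced times is finite. Almost surely, only finitely many forced samples are altered, and so the forced-sample estimates converge to the true parameters. It follows that, at all sufficiently late unforced times, unaltered users receive their best arm, and both arms are kept for altered users.

Only $o(t)$ of the first $t$ rounds are forced or altered. By the law of large numbers, each arm's all-sample Gram matrix, divided by $t$, converges almost surely to $I/2$.

The two sums $\sum_{u\le t}X_u\varepsilon_u\mathbb I(\pi_u=i)$ together form a martingale. Its increments have bounded conditional fourth moments, and its conditional covariance, divided by $t$, converges to $I/2$. By the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1), this martingale divided by $\sqrt t$ converges in law to $\mathcal N(0,I/2)$. Consequently, $\hat a_t\to1$ in probability, and $\sqrt t\,\hat v_t$ converges in law to $2\xi$, where $\xi\sim\mathcal N(0,I_m)$.

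When both arms are kept, an altered user receives the wrong arm if $\|\hat v_t\|_1>\kappa_t\hat a_t$. The probability of this inequality tends to $\Pr[\|\xi\|_1>m/2]$, which is at least $0.19$ by Cantelli's inequality.

Every sufficiently late unforced round therefore has expected regret at least $\kappa_t^2/6=m^2/(6t)$. The sum of $1/t$ over the forced times is finite, and the theorem follows. ∎
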